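# Randomization Inference for Matched Sets and Blocks with Binary Outcomes: The Exact Worst-Case Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify the worst-case allocation of attributable effects for the exact Mantel–Haenszel test when every stratum has $n$ units, $m$ of them treated. Outside an explicit band around the point estimate, the pattern hardest to reject is the one that spreads the successes under control as evenly across strata as the data allow. The same pattern is worst at every value of $\Gamma$ in Rosenbaum's sensitivity model, with or without monotonic treatment effects. Wilson (2026) obtained the case $n=2$, $m=1$. For larger strata, earlier methods rely on enumeration or a Gaussian approximation. Our result reduces each composite test to one tail calculation, and a finite-sample confidence set for the average treatment effect (ATE) in $S$ strata to $O(\log nS)$ of them. We also treat designs whose strata differ in size or in the number treated.

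## 1 Introduction

Many experiments are randomized in small blocks, such as blocks of four with two units treated. Many observational studies match each treated unit to several controls. With a binary outcome, the exact Mantel–Haenszel test gives a p-value for the hypothesis of no effect that rests only on the assignment mechanism. Inference about the size of an effect is harder, because a hypothesized total effect can be divided among the strata in many ways, and every one of them must be rejected.

Rosenbaum (2001) measured effect size by the *attributable effect*, the number of treated successes that treatment caused. Rosenbaum (2002a) extended it to matched sets under monotonicity. To avoid examining every allocation he used asymptotic separability (Gastwirth et al., 2000), which selects an allocation by its null mean and variance and is justified in large samples. Rigdon and Hudgens (2015) removed monotonicity and combined two attributable effects into a confidence set for the ATE. Fogarty et al. (2017) handled general matched designs with hidden bias by applying integer programming to a Gaussian approximation.

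Exact methods have since become faster. Aronow et al. (2025) treat completely randomized experiments, and Zhang (2026) treats Bernoulli and paired designs. Sudijono et al. (2026) show that McNemar's test, and Fisher's test with equal arms, are valid for the null of zero ATE in randomized experiments. For general strata, Li et al. (2025) either search over potential-outcome tables or combine stratum-level inferences. The closest work to ours is Wilson (2026), who locates the worst-case allocation for *pairs* in closed form and carries it over to the $\Gamma$-model. His argument uses the fact that, for pairs, every allocation has a binomial reference distribution. This is no longer true when strata have three or more units.

This paper removes the restriction to pairs. Its contributions are:

1. **A closed-form worst case for every $n$ and $m$.** The most even pattern allowed by the data maximizes the exact p-value (Proposition 1). Wilson's worst-case corner is the case $n=2$. With one treated unit per set, his condition on the null value suffices unchanged for every $n$.
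2. **The same worst case under hidden bias.** That pattern maximizes the p-value for all $\Gamma\ge1$ at once (Proposition 2). This is the hardest step when a stratum has several treated units.
3. **Prediction and confidence sets in $O(\log nS)$ tail calculations**, with finite-sample coverage and no monotonicity assumption.
4. **An extension to unequal strata.** The worst case is even within each group of like strata (Proposition 3). Combining the groups gives a valid polynomial-time procedure for any stratified design (Proposition 4).

For $m=1$ and $\Gamma=1$, the underlying inequality is essentially the comparison of Bernoulli sums due to Hoeffding (1956) and Gleser (1975). To our knowledge, the inequalities for sums of central and noncentral hypergeometric variables are new.

§2 describes the design and the test, and §3 the composite nulls. §4 identifies the hardest pattern. §5 inverts the test, and §6 passes to the ATE. §7 allows hidden bias, §8 allows unequal strata, and §9 concludes.

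## 2 Setting, target, and the Mantel–Haenszel test

There are $S$ strata of $n$ units each. In each stratum $m$ units are treated, where $1\le m\le n-1$. We call $(n,m)$ the *shape* of a stratum and write $\rho=m/n$. Until §7, the treated units are chosen uniformly at random, independently across strata.

Unit $i$ of stratum $s$ has treatment indicator $Z_{si}$, fixed potential outcomes $r_{Tsi},r_{Csi}\in\{0,1\}$, and effect $\tau_{si}=r_{Tsi}-r_{Csi}$. An outcome of 1 is a *success*. The attributable effects are
$$A_1=\sum_{s,i}Z_{si}\tau_{si},\qquad A_0=\sum_{s,i}(1-Z_{si})\tau_{si}.$$
Both are random, but their sum is fixed:
$$A_1+A_0=nS\cdot\mathrm{ATE}.\tag{1}$$

Let $y_{Ts}$ and $y_{Cs}$ be the observed numbers of treated and control successes in stratum $s$, with totals $s_T$ and $s_C$. Let $c_s=\sum_i r_{Csi}$ be the number of successes the stratum would have if nobody were treated. We call $\mathbf c=(c_1,\dots,c_S)$ a *pattern*. The true pattern is fixed and unknown.

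**The test.** The Mantel–Haenszel statistic computed from the control potential outcomes is
$$X=\sum_{s,i}Z_{si}r_{Csi}=s_T-A_1=\sum_s c_s-s_C .$$
It is a sum of independent hypergeometric variables $H(c_s)$, where $H(c)$ has probability generating function (pgf)
$$G_c(z)=\binom nm^{-1}\sum_x\binom cx\binom{n-c}{m-x}z^x .$$
A hypothesized pattern therefore has the right-tailed p-value
$$p(\mathbf c)=\Pr\Big\{\sum_s H(c_s)\ge t(\mathbf c)\Big\},\qquad t(\mathbf c)=\sum_s c_s-s_C.\tag{2}$$
For pairs this is McNemar's test.

## 3 Composite nulls and box constraints

The data confine the pattern to a box,
$$\ell_s\le c_s\le h_s\qquad(s=1,\dots,S).$$
Without further assumptions, $\ell_s=y_{Cs}$ and $h_s=y_{Cs}+m$. Under monotonicity ($\tau_{si}\ge0$ for all units), the upper limit drops to $h_s=y_{Cs}+y_{Ts}$. In both cases every integer point of the box arises from potential outcomes compatible with the data. Our proofs apply to any integer box with $0\le\ell_s\le h_s\le n$.

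Consider $H_0:A_1\le a_0$ for an integer $a_0$, and put $t=s_T-a_0$. Call $a_0$ *feasible* if $\sum_s\ell_s\le t+s_C\le\sum_s h_s$. The true $A_1$ is always feasible, so we consider only feasible values. A pattern in the box is *consistent* with $H_0$ if $t(\mathbf c)\ge t$. The worst-case p-value is
$$p^\star(a_0)=\max\{p(\mathbf c):\mathbf c\text{ is consistent with }H_0\}.$$

Define the point estimate of $A_1$ and its distance from the null value by
$$\hat A=s_T-\frac{m}{n-m}\,s_C,\qquad \delta_0=\hat A-a_0 .$$
All patterns with $t(\mathbf c)=t$ have the same null mean $\mu=\rho(t+s_C)$, and
$$t-\mu=(1-\rho)\,\delta_0.\tag{3}$$

**Level patterns.** For an integer $v$, let $\langle v\rangle_s=\min\{\max(v,\ell_s),h_s\}$ be the point of $[\ell_s,h_s]$ nearest to $v$. Call a pattern *level* if, for some integer $v$,
$$\langle v\rangle_s\le c_s\le\langle v+1\rangle_s\quad\text{for all }s.\tag{4}$$

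To construct a level pattern with total $t+s_C$, choose $v$ such that $\sum_s\langle v\rangle_s\le t+s_C\le\sum_s\langle v+1\rangle_s$. Start from $c_s=\langle v\rangle_s$, and add one to as many strata with $\ell_s\le v<h_s$ as are needed to reach the total. Denote the result by $\mathbf c^\star$.

Two level patterns with the same total are permutations of each other. If they have different values of $v$, then (4) orders them coordinatewise, so they are equal. If they have the same $v$, they differ only in which strata were raised from $v$ to $v+1$. Thus $p(\mathbf c^\star)$ is well defined.

**Example.** Take $S=10$ blocks with $n=4$ and $m=2$. In six blocks $(y_{Ts},y_{Cs})=(2,0)$, and in the other four $(y_{Ts},y_{Cs})=(1,1)$. Then $s_T=16$, $s_C=4$ and $\hat A=12$. Without monotonicity, 891 patterns are consistent with $H_0:A_1\le0$. One of them is $(2,2,2,2,0,0,3,3,3,3)$, with p-value $6^{-4}2^{-4}\approx 4.8\times10^{-5}$. The level pattern is $(2,\dots,2)$.

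## 4 The hardest pattern to reject

Write $u=z-1$, and let $[z^k]K$ denote the coefficient of $z^k$ in $K$. We use the telescoping identity
$$\sum_{k\ge t}[z^k](uK)=[z^{t-1}]K.\tag{5}$$

A *Bernoulli sum* is an integer constant plus finitely many independent Bernoulli variables with parameters in $[0,1]$. Darroch (1964) proved that a Bernoulli sum $B$ is unimodal and that each mode differs from the mean by less than one. Hence
$$\Pr\{B=k\}\ge\Pr\{B=k+1\}\quad\text{for every integer }k\ge \mathbb E B.\tag{6}$$

Consider $N$ units, $c$ of which are successes. Let $P_{j,c}$ be the pgf of the number of successes in $j$ draws without replacement. This count is known to be a Bernoulli sum (Vatutin and Mikhailov, 1982). We include a proof because we need to know how the factors depend on $j$ and $c$.

**Lemma 1 (Ordered Bernoulli factors).** *Fix $1\le j\le N$. For each $0\le c\le N$ there are numbers $0\le\theta_1(c)\le\dots\le\theta_j(c)\le1$, with sum $jc/N$, such that*
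$$P_{j,c}=\prod_{k=1}^j\big(1+\theta_k(c)u\big),\qquad P_{j-1,c}=\frac1j\sum_{k=1}^j\frac{P_{j,c}}{1+\theta_k(c)u}.\tag{7}$$
*Each $\theta_k(c)$ is nondecreasing in $c$.*

In words, discarding one draw is the same as discarding a Bernoulli factor chosen at random.

*Proof.* List the $N$ outcomes in random order as $\xi_1,\dots,\xi_N$, and put $g_j(x)=\mathbb E\prod_{i\le j}(x-\xi_i)$. Then $P_{j,c}(z)=(-u)^jg_j(-1/u)$. Exchangeability gives $g_j'=jg_{j-1}$, and $g_N(x)=x^{N-c}(x-1)^c$. By Rolle's theorem, all $j$ roots of the monic polynomial $g_j$ lie in $[0,1]$. Taking them as the $\theta_k(c)$ gives the first formula in (7), and $g_j'=jg_{j-1}$ gives the second. The sum of the $\theta_k(c)$ is the mean, $jc/N$.

The ordered roots of $g_N$ are nondecreasing in $c$. It remains to recall why differentiation preserves this ordering. Let two real-rooted polynomials have ordered roots $r_i\le r_i'$. Let $x\in[r_k,r_{k+1}]$ and $x'\in[r_k',r_{k+1}']$ be the $k$th roots of their derivatives, and suppose $x'<x$. Then $r_k\le r_k'\le x'<x\le r_{k+1}\le r_{k+1}'$. Both intervals are therefore nondegenerate, each critical point is interior to its interval, and both lie in $(r_k',r_{k+1})$. This gives
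$$0=\sum_i\frac1{x-r_i}<\sum_i\frac1{x'-r_i}\le\sum_i\frac1{x'-r_i'}=0,$$
a contradiction. ∎

With $N=n$, the lemma shows that $H(c)$ is a sum of $m$ independent Bernoulli variables. From now on take $N=n-1$, and abbreviate $P_c=P_{m,c}$ and $P_c^-=P_{m-1,c}$.

Single out one unit of a stratum, and suppose that $c$ of the other $N$ units are successes. The chosen unit may be a failure or a success. Conditioning on whether it is treated gives, in these two cases,
$$G_c=(1-\rho)P_c+\rho P_c^-,\qquad G_{c+1}=(1-\rho)P_c+\rho zP_c^-.\tag{8}$$

**Lemma 2 (Monotonicity in the total).** *Increasing one coordinate of $\mathbf c$ by one does not increase $p(\mathbf c)$.*

*Proof.* Write $K\preceq K'$ if the law with pgf $K$ is stochastically no larger than the law with pgf $K'$. By (7), $P_c^-\preceq P_c\preceq zP_c^-$. The mixtures in (8) therefore satisfy
$$P_c^-\preceq G_c\preceq P_c\preceq G_{c+1}\preceq zP_c^-.\tag{9}$$
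In particular $G_{c+1}\preceq zG_c$. So the reference variable in (2) grows stochastically by at most one, while the threshold grows by exactly one. ∎

Next we hold the total fixed and move one success from a stratum with $d+1$ successes to a stratum with $c$, where $0\le c<d\le N$. Put
$$F=P_c^-P_d,\qquad \bar F=P_cP_d^- .$$
Expanding with (8) gives
$$G_{c+1}G_d-G_cG_{d+1}=\rho(1-\rho)\,u\,(F-\bar F).\tag{10}$$

**Lemma 3 (Monotonicity under a transfer).** *Let $W$ be the pgf of a Bernoulli sum, and let $\mu$ be the mean of the law with pgf $G_cG_{d+1}W$. Suppose the integer $t$ satisfies $t\ge\mu+2$, or that $m=1$ and $t\ge\mu+2-2/n$. Then*
$$[z^{t-1}]\,(F-\bar F)W\ge0 .$$

Here $W$ represents all the other strata. By (5) and (10), the lemma says that the transfer does not decrease the upper tail probability at $t$.

*Proof.* For a given $j$, write $\theta_k=\theta_k(c)$ and $\eta_k=\theta_k(d)\ge\theta_k$. By (7),
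$$P_{j-1,c}P_{j,d}-P_{j,c}P_{j-1,d}=\frac uj\sum_{k=1}^j(\eta_k-\theta_k)Q_k,\qquad Q_k=\frac{P_{j,c}P_{j,d}}{(1+\theta_ku)(1+\eta_ku)}.\tag{11}$$
Each $Q_k$ is the pgf of a Bernoulli sum with mean $j(c+d)/N-\theta_k-\eta_k$.

We claim that $(F-\bar F)/u$ is a nonnegative combination of pgfs of Bernoulli sums, each with mean at most $\rho(c+d+1)$.

If $c+d\le N$, then $(c+d)/N\le(c+d+1)/n$, and the claim follows from (11) with $j=m$.

If $c+d>N$, count the undrawn units instead. With $j=n-m$ we have $P_c^-(z)=z^cP_{j,c}(1/z)$ and $P_c(z)=z^cP_{j-1,c}(1/z)$, and likewise for $d$. Evaluating (11) at $1/z$ gives
$$F-\bar F=\frac uj\sum_{k=1}^j(\eta_k-\theta_k)\,z^{c+d-1}Q_k(1/z).$$
Each $z^{c+d-1}Q_k(1/z)$ is the pgf of a Bernoulli sum with mean
$$c+d-1-\frac{j(c+d)}N+\theta_k+\eta_k\le c+d+1-\frac{j(c+d+1)}n=\rho(c+d+1).$$
This proves the claim.

Multiplying by $W$ shows that $[z^{t-1}](F-\bar F)W$ is a nonnegative combination of differences $\Pr\{B=t-2\}-\Pr\{B=t-1\}$, where each $B$ is a Bernoulli sum with mean at most $\mu$. If $t-2\ge\mu$, these differences are nonnegative by (6).

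If $m=1$, use (11) with $j=1$ for all $c$ and $d$. Then $Q_1=1$, so $B$ has pgf $W$ and mean $\mu-(c+d+1)/n\le\mu-2/n$. The weaker condition on $t$ therefore suffices. ∎

Define
$$\kappa=\begin{cases}2,&m=1,\\ 2n/(n-m),&m\ge2.\end{cases}$$

**Proposition 1 (Worst-case pattern).** *For every shape $(n,m)$, every box, and every feasible $a_0$ with $\delta_0\ge\kappa$,*
$$p^\star(a_0)=p(\mathbf c^\star).$$

*Proof.* Start from any consistent pattern. While $t(\mathbf c)>t$, feasibility ensures that some $c_s$ exceeds $\ell_s$. Lower it by one. By Lemma 2 the p-value does not decrease, so we may assume $t(\mathbf c)=t$.

Whenever two strata satisfy $c_s<h_s$, $c_{s'}>\ell_{s'}$ and $c_{s'}\ge c_s+2$, move one success from $s'$ to $s$. The pattern stays in the box, and $t$ and $\mu$ are unchanged. By (3), the condition $\delta_0\ge\kappa$ gives the hypothesis of Lemma 3, so the p-value does not decrease. Each transfer lowers $\sum_sc_s^2$, so the process stops.

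The final pattern is level. This is clear if $c_s=h_s$ for all $s$. Otherwise let $v=\min\{c_s:c_s<h_s\}$. Every stratum has $c_s\ge\min(v,h_s)$. Since no transfer is possible, every stratum also has $c_s=\ell_s$ or $c_s\le v+1$. Together with the box constraints, these statements give (4). Hence the final pattern has p-value $p(\mathbf c^\star)$, and $\mathbf c^\star$ is itself consistent. ∎

**Pairs.** Let $n=2$ and $m=1$, and let $f_C=S-s_C$ be the number of control failures. Without monotonicity, the level pattern first raises pairs from 0 to 1, and only then raises pairs from 1 to 2. Its p-value is $\Pr\{\mathrm{Binom}(a+b,\frac12)\ge a\}$ with $a=\min(s_C+\delta_0,f_C)$ and $b=\min(s_C,f_C-\delta_0)$. This is the corner in Proposition 1 of Wilson (2026), under the same condition $\delta_0\ge2$. The monotonic box gives his monotonic corner in the same way.

**Some condition on $\delta_0$ is necessary.** Take $m=1$, two strata with $(y_{C1},y_{C2})=(0,1)$, and $t=1$, so that $\delta_0=1-1/(n-1)$. The level pattern $(1,1)$ has p-value $2/n-1/n^2$. The pattern $(0,2)$ has the larger p-value $2/n$.

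**Example, continued.** For $a_0=0$ we have $\delta_0=12\ge\kappa=4$. Since $G_2=(1+4z+z^2)/6$, the largest of the 891 p-values is
$$p^\star(0)=\sum_{k\ge16}[z^k]G_2^{10}=\frac{68376}{6^{10}}\approx0.0011 .$$

## 5 Prediction sets by binary search

For feasible $a_0$, put $\bar p(a_0)=p(\mathbf c^\star)$ if $\delta_0\ge\kappa$, and $\bar p(a_0)=1$ otherwise. Define
$$L_\alpha=\min\{a_0\text{ feasible}:\bar p(a_0)>\alpha\},$$
with $\min\emptyset=+\infty$.

The true pattern is consistent with the null value $a_0=A_1$. By Proposition 1, $\bar p(A_1)$ is therefore at least the p-value of the true pattern. That p-value is at most $\alpha$ with probability at most $\alpha$, so
$$\Pr\{A_1\ge L_\alpha\}\ge1-\alpha .$$

The set of consistent patterns grows with $a_0$. Hence $p^\star$ is nondecreasing, and so is $\bar p$. Binary search finds $L_\alpha$ in $O(\log nS)$ tail calculations. Each calculation multiplies $S$ polynomials of degree at most $m$, which takes $O(m^2S^2)$ arithmetic operations even by direct convolution.

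**The band near the point estimate.** Setting $\bar p=1$ when $\delta_0<\kappa$ is conservative. It changes nothing if the largest integer $a_0$ with $\delta_0\ge\kappa$ is feasible and is retained, for then $L_\alpha$ is exactly the endpoint obtained by inverting $p^\star$. At that value of $a_0$, (3) gives $t-\mu<3$. By the central limit theorem for Bernoulli sums, it is retained at any fixed $\alpha<1/2$ once the null variance of its level pattern is large enough.

**The upper endpoint.** Interchanging success and failure replaces $A_1$ by $-A_1$, and the box by $[n-h_s,n-\ell_s]$. The same procedure then gives an upper endpoint $U_\alpha$. The prediction set $[L_\alpha,U_\alpha]$ has coverage at least $1-2\alpha$.

**Inference for $A_0$.** Interchanging treatment and control gives a design of shape $(n,n-m)$ in which the effect attributable among the treated is $-A_0$. The pattern now counts successes under treatment. Its box is $[y_{Ts},\,y_{Ts}+n-m]$, or $[y_{Ts}+y_{Cs},\,y_{Ts}+n-m]$ under monotonicity. Proposition 1 covers both boxes.

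**Example, continued.** Three null values determine the lower endpoints at the usual levels.

| $a_0$ | $t$ | Level pattern | $p^\star(a_0)$ |
|---|---|---|---|
| 4 | 12 | six 2s, four 1s | $14897/746496\approx0.0200$ |
| 5 | 11 | five 2s, five 1s | $9281/248832\approx0.0373$ |
| 6 | 10 | four 2s, six 1s | $5511/82944\approx0.0664$ |

Thus $L_{0.025}=5$ and $L_{0.05}=6$. The largest feasible value, $A_1=16$, has left-tailed p-value $1/16$, so $U_{0.025}=U_{0.05}=16$.

## 6 Confidence sets for the ATE

We use the Bonferroni construction of Rigdon and Hudgens (2015). Build prediction sets $[L_1,U_1]$ for $A_1$ and $[L_0,U_0]$ for $A_0$, using level $\alpha/4$ for each endpoint. With probability at least $1-\alpha$, both sets cover their targets. By (1),
$$\left[\frac{L_1+L_0}{nS},\ \frac{U_1+U_0}{nS}\right]\tag{12}$$
then covers the ATE. The four searches take $O(\log nS)$ tail calculations in all.

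The construction uses both shapes $(n,m)$ and $(n,n-m)$. So even a study with one treated unit per set needs Proposition 1 for strata with several treated units, as soon as $n\ge3$.

**Example, continued.** The data are unchanged if we interchange both treatment with control and success with failure. Hence $A_0$ has the same prediction sets as $A_1$. A 90% confidence set for the ATE is $[10/40,32/40]=[0.25,0.80]$. The difference in observed success rates is $0.60$.

## 7 Sensitivity analysis

In Rosenbaum's model (2002b, Chapter 4), each unit has an unknown weight $w_{si}\in[1,\Gamma]$, which may depend on its potential outcomes. Independently across strata, a set $I$ of $m$ units is treated with probability proportional to $\prod_{i\in I}w_{si}$.

For a pgf $K$, call $K(\Gamma z)/K(\Gamma)$ its *tilt*. Let $H_\Gamma(c)$ be the noncentral hypergeometric variable whose pgf is the tilt of $G_c$. For a fixed pattern, it is standard that the largest p-value over all weights is
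$$p_\Gamma(\mathbf c)=\Pr\Big\{\sum_sH_\Gamma(c_s)\ge t(\mathbf c)\Big\}.$$

To see this, let $e_k$ be the elementary symmetric polynomial of degree $k$. The probability that $k$ of a stratum's successes are treated is proportional to $e_k$ of the success weights times $e_{m-k}$ of the failure weights. For $b$ weights in $[1,\Gamma]$,
$$(b-k)e_k\le(k+1)e_{k+1}\le\Gamma(b-k)e_k.$$
So every ratio of consecutive probabilities is largest when successes have weight $\Gamma$ and failures have weight 1. That choice is therefore stochastically largest.

It remains to maximize over patterns. Lemma 3 is not enough, because a transfer also changes the normalizing constant of the tilt. We need one further comparison. Write $K\preceq_\Gamma K'$ if the tilt of $K$ is stochastically no larger than the tilt of $K'$.

**Lemma 4 (Placing one extra draw).** *For $0\le c<d\le N$ and $\Gamma>1$, we have $F(\Gamma)>\bar F(\Gamma)$ and $\bar F\preceq_\Gamma F$.*

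In words, an extra biased draw produces a stochastically larger total when it goes to the stratum with more successes. We prove this by locating the complex zeros of $F-\lambda\bar F$.

*Proof.* Let $\theta_k\le\eta_k$ be as in (11) with $j=m$. At least one of these inequalities is strict, since $\sum_k(\eta_k-\theta_k)=m(d-c)/N$. Put
$$\sigma_c=\sum_{k=1}^m\frac1{1+\theta_ku},\qquad \sigma_d=\sum_{k=1}^m\frac1{1+\eta_ku},\qquad T=\sum_{k=1}^m\frac{\eta_k-\theta_k}{(1+\theta_ku)(1+\eta_ku)}.$$
By (7), $\sigma_c=mP_c^-/P_c$, and similarly for $d$. Therefore
$$f:=\frac F{\bar F}=\frac{\sigma_c}{\sigma_d},\qquad g:=f-1=\frac{uT}{\sigma_d}.$$
For real $z>0$, $g$ has the sign of $z-1$. This proves the first assertion.

*Step 1: a differential equation.* Let $Y=\binom NmP_c$ and $Y^-=\binom N{m-1}P_c^-$. Their coefficients are $Y_x=\binom cx\binom{N-c}{m-x}$ and $Y^-_x=\binom cx\binom{N-c}{m-1-x}$, which satisfy
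$$(m-x)Y_x=(n-c-m+x)Y_x^-,\qquad xY_x=(c-x+1)Y_{x-1}^- .$$
Equivalently,
$$mY-zY'=(n-c-m)Y^-+z(Y^-)',\qquad Y'=cY^--z(Y^-)'.$$
Adding the two equations gives $mY-uY'=(n-m)Y^-$. Since $\sigma_c=(n-m)Y^-/Y$, we obtain
$$\frac{Y'}Y=\frac{m-\sigma_c}u,\qquad \frac{z(Y^-)'}{Y^-}=c-\frac{(n-m)(m-\sigma_c)}{u\sigma_c}.$$
Hence
$$\frac{z\sigma_c'}{\sigma_c}=c+\frac1u\Big(z\sigma_c-\frac{m(n-m)}{\sigma_c}+n-m-mz\Big).$$
Subtracting the same equation for $d$ gives
$$\frac{zf'}f=-(d-c)+\frac{gV}u,\qquad V:=z\sigma_d+\frac{m(n-m)}{\sigma_c}.$$
Multiplying by $f/g$ yields
$$\frac{zg'}g=-(d-c)-\frac{d-c}g+\frac{fV}u.\tag{13}$$

*Step 2: behavior at infinity.* The degree of $P_c$ is $\min(m,c)$, so exactly $\max(m-c,0)$ of the $\theta_k$ vanish. The same holds for $d$ and the $\eta_k$. As $|z|\to\infty$, there are three cases:

- If $d<m$, then $f\to(m-c)/(m-d)>1$.
- If $c<m\le d$, then $f/z\to(m-c)/\sum_k\eta_k^{-1}>0$.
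- If $m\le c$, then $f\to\sum_k\theta_k^{-1}/\sum_k\eta_k^{-1}>1$.

In every case, either $g$ or $g/z$ tends to a positive constant.

*Step 3: $g$ takes no positive real value in the open first quadrant.* Fix $0<\varphi<\pi/2$ and let $z=Re^{i\varphi}$ with $R>0$. Then $\psi:=\arg u$ lies in $(\varphi,\pi)$. For $\theta\in[0,1]$, the number $1+\theta u=1-\theta+\theta z$ is nonzero and has argument in $[0,\varphi]$.

A sum of nonzero numbers in a sector of opening less than $\pi$ is nonzero and lies in the same sector. So $\sigma_c$, $\sigma_d$, $T$ and $V$ are nonzero, and
$$\arg\sigma_c,\ \arg\sigma_d\in[-\varphi,0],\qquad \arg T\in[-2\varphi,0],\qquad \arg V\in[0,\varphi].$$
Consequently $\vartheta(R)=\psi+\arg T-\arg\sigma_d$ is a smooth choice of the argument of $g$ along the ray, and
$$-\varphi<\psi-2\varphi\le\vartheta<\pi+\varphi.\tag{14}$$
The derivative of $\vartheta$ with respect to $\log R$ is the imaginary part of (13).

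Suppose $\vartheta\le0$ at some $R$. Then $\operatorname{Im}(1/g)\ge0$, and $f=1+g$ has argument in $[\vartheta,0]$. By (14), the argument of $fV/u$ lies in
$$[\vartheta-\psi,\ \varphi-\psi]\subset[-2\varphi,0)\subset(-\pi,0).$$
So the imaginary part of (13) is strictly negative.

It follows that once $\vartheta\le0$, it decreases strictly for all larger $R$. By (14) it then converges to a limit in $[-\varphi,0)$. But Step 2 shows that $e^{i\vartheta}$ tends to $1$ or to $e^{i\varphi}$, a contradiction. Therefore $0<\vartheta<2\pi$ along the whole ray, as required.

*Step 4: factorization.* By Step 3 and complex conjugation, in the half-plane $\operatorname{Re}z>0$ the function $f$ takes real values greater than one only on the interval $(1,\infty)$.

Moreover, $f'$ has no zero on that interval. Near such a zero, the nonconstant analytic function $f$ would also take real values greater than one at nonreal points. Since $f(1)=1$ and $f>1$ on $(1,\infty)$, we conclude that $f'>0$ there.

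Put $\lambda=f(\Gamma)>1$. By (7), $\bar F$ has no zero with positive real part. Hence the only zero of $F-\lambda\bar F$ with positive real part is a simple zero at $\Gamma$, and
$$F-\lambda\bar F=(z-\Gamma)E(z).$$
Here $E$ is a real polynomial with $E(\Gamma)=f'(\Gamma)\bar F(\Gamma)>0$, all of whose zeros satisfy $\operatorname{Re}z\le0$. Its monic real irreducible factors have nonnegative coefficients, and therefore so does $E$.

The difference between the two tilts is
$$\frac{F(\Gamma z)}{F(\Gamma)}-\frac{\bar F(\Gamma z)}{\bar F(\Gamma)}=\frac{\Gamma}{F(\Gamma)}\,u\,E(\Gamma z).$$
By (5), all of its upper tail sums are nonnegative. ∎

**Proposition 2 (Worst-case pattern under hidden bias).** *For every shape $(n,m)$, every box, every feasible $a_0$ with $\delta_0\ge\kappa$, and every $\Gamma\ge1$, the largest p-value over all consistent patterns and all weights in $[1,\Gamma]$ equals $p_\Gamma(\mathbf c^\star)$.*

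Neither the pattern $\mathbf c^\star$ nor the condition on $\delta_0$ depends on $\Gamma$.

*Proof.* By Proposition 1 we may assume $\Gamma>1$. Tilting preserves products, takes Bernoulli factors to Bernoulli factors, and takes a mixture to a mixture of the tilted components. So (7) and (8) give (9) with $\preceq_\Gamma$ in place of $\preceq$, and Lemma 2 holds for $p_\Gamma$. The proof of Proposition 1 therefore applies once we show that a transfer does not decrease $p_\Gamma$.

Consider a transfer from $(c,d+1)$ to $(c+1,d)$. Let $W$ be the untilted pgf of the other strata, and let $p$ be the value of $p_\Gamma$ before the transfer. Define linear functionals on polynomials by
$$\Lambda_j(K)=\sum_k\big(\mathbf 1\{k\ge j\}-p\big)\,\Gamma^k\,[z^k](KW).$$
If $K$ is a pgf and the tilt of $KW$ has upper tail probability $q$ at $j$, then $\Lambda_j(K)=K(\Gamma)W(\Gamma)(q-p)$. In particular $\Lambda_t(G_cG_{d+1})=0$, and we must show that $\Lambda_t(G_{c+1}G_d)\ge0$.

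Put $D=F-\bar F$. By (10), it is enough to show that $\Lambda_t(uD)\ge0$. Since $\Lambda_t(zD)=\Gamma\Lambda_{t-1}(D)$,
$$\Lambda_t(uD)=(\Gamma-1)\Lambda_{t-1}(D)+\Gamma^{t-1}[z^{t-1}](DW).\tag{15}$$
The last term is nonnegative by (3) and Lemma 3.

For the first term, let $q$ and $\bar q$ be the upper tail probabilities at $t-1$ of the tilts of $FW$ and $\bar FW$. The tilted form of (9) gives
$$G_cG_{d+1}\preceq_\Gamma P_c\cdot zP_d^-=z\bar F,$$
so $\bar q\ge p$. Lemma 4 gives $q\ge\bar q$ and $F(\Gamma)>\bar F(\Gamma)$. Therefore
$$\Lambda_{t-1}(D)=W(\Gamma)\big\{F(\Gamma)(q-p)-\bar F(\Gamma)(\bar q-p)\big\}\ge0,$$
and (15) is nonnegative. ∎

**Sensitivity intervals.** The model is unchanged when success and failure are interchanged. It is also unchanged when treatment and control are interchanged, on replacing $w_{si}$ by $\Gamma/w_{si}$. So the procedures of §5 and §6, with $p_\Gamma$ in place of $p$, have their stated coverage for all weights in $[1,\Gamma]$, at the same cost.

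**The sensitivity value.** For a fixed null with $\delta_0\ge\kappa$, the worst-case p-value is $p_\Gamma(\mathbf c^\star)$ at one fixed pattern, and it is nondecreasing in $\Gamma$. The value of $\Gamma$ at which it crosses $\alpha$ can be found by bisection, with no further optimization over patterns.

**Example, continued.** The tilt of $G_2$ is $(1+4\Gamma z+\Gamma^2z^2)/(1+4\Gamma+\Gamma^2)$. The exact worst-case p-value for $H_0:A_1\le0$ is about $0.038$ at $\Gamma=2$, and about $0.148$ at $\Gamma=3$.

## 8 Strata of unequal shapes

Suppose now that the strata fall into $J$ groups, and that group $j$ has shape $(n_j,m_j)$. This covers variable-ratio matching, full matching and blocks of varying length. Let group $j$ contain $M_j$ treated units, and put $M=\sum_jM_j$.

We define $p_\Gamma$ as before, using each stratum's own shape. The untilted null mean now depends on how the successes are divided among the groups. Let $\mu_{\max}$ be its largest value over patterns in the box with $t(\mathbf c)=t$. It is attained by filling the groups in decreasing order of $m_j/n_j$.

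**Proposition 3 (Several shapes).** *If $a_0$ is feasible and $t\ge\mu_{\max}+2$, then for every $\Gamma\ge1$ the worst-case p-value is attained at a pattern that has $t(\mathbf c)=t$ and is level within each group. It can be computed with at most $(M+1)^{J-1}$ tail calculations.*

*Proof.* Lemma 2 and its tilted form reduce the problem to $t(\mathbf c)=t$. The transfer arguments use only that $W$ is the pgf of a Bernoulli sum, which holds whatever the shapes of the other strata. They therefore apply to every transfer within a group. A pattern that is level within each group is determined, up to permutations within groups, by the $J$ group totals. These totals have a fixed sum, and each takes at most $M+1$ values. ∎

When $J$ is large, one can instead combine the groups by Fisher's method and maximize over allocations. Ottoboni et al. (2018) use this device with one p-value per stratum, and Li et al. (2025) also combine stratum-level tests. Proposition 2 lets us use one p-value per *shape*.

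Let $\bar p_j$ and $\hat A_j$ be the quantities $\bar p$ and $\hat A$ for group $j$, with $\bar p_j$ computed at the chosen $\Gamma$. Let $\chi$ be the $1-\alpha$ quantile of the $\chi^2_{2J}$ distribution, and define
$$L=\min\Big\{\sum_ja_j:\ a_j\text{ is feasible in group }j,\ -2\sum_j\log\bar p_j(a_j)\le\chi\Big\}.$$

**Proposition 4 (Any stratified design).** *Under the $\Gamma$-model, $\Pr\{A_1\ge L\}\ge1-\alpha$. Computing $L$ takes at most $M+J$ tail calculations and $O(M^2)$ further operations. At $\Gamma=1$, with $\omega_j=n_j/(n_j-m_j)$,*
$$\sum_j\hat A_j-L\le2\sum_j\omega_j+\frac12\Big(\chi\sum_j\omega_j^2M_j\Big)^{1/2}.$$

*Proof.* At the true attributable effect of group $j$, $\bar p_j$ is at least the value of $p_\Gamma$ at that group's true pattern. These $J$ values are independent, and each is stochastically no smaller than a uniform variable. So the true vector of effects satisfies the constraint with probability at least $1-\alpha$.

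Group $j$ has at most $M_j+1$ feasible values. After tabulating the $\bar p_j$, add the groups one at a time, keeping the smallest Fisher statistic for each partial sum of the $a_j$. This takes $O(M^2)$ operations.

For the last assertion, take any vector satisfying the constraint, and write $\delta_j=\hat A_j-a_j$ and $\epsilon_j=-2\log\bar p_j(a_j)$. If $\delta_j\ge2\omega_j$, then $\bar p_j(a_j)$ is a tail probability of a sum of $M_j$ independent Bernoulli variables. By (3), its threshold exceeds the mean by $\delta_j/\omega_j$. Hoeffding's (1963) inequality bounds it by $\exp\{-2\delta_j^2/(\omega_j^2M_j)\}$. In all cases, therefore,
$$\delta_j\le2\omega_j+\tfrac12\omega_j\sqrt{M_j\epsilon_j}.$$
Sum over $j$, and apply the Cauchy–Schwarz inequality with $\sum_j\epsilon_j\le\chi$. ∎

Using such bounds for the four endpoints in (12), with $nS$ replaced by the total number of units, gives a confidence set for the ATE. If the stratum sizes are bounded, its width at $\Gamma=1$ is $O(S^{-1/2})$.

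## 9 Discussion

The corner that Wilson (2026) found for pairs is one case of a general rule. Among strata of the same shape, the most even pattern is the hardest to reject. At $\Gamma=1$ this is the pattern that asymptotic separability suggests, since patterns with a given total share a null mean and the level pattern has the largest variance. Propositions 1 and 2 show that it is exactly the worst case, for any number of strata and any $\Gamma$, whenever $\delta_0\ge\kappa$. A similar maximization over allocations arises in exact inference from stratified samples (Wendell and Schmee, 1996).

The results have limits. For pairs we recover Wilson's worst-case test and do not shorten his interval. We do not identify the worst case when $\delta_0<\kappa$, and we simply retain those null values. With several shapes, the exact Mantel–Haenszel worst case still requires a search over group totals. Finally, the Bonferroni step from attributable effects to the ATE remains conservative.
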